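# When Does Tolerance Make Ranking Recovery Exponentially Reliable? A Trichotomy for Sequential Gaussian Observations

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the recovery of the ranking of an exchangeable vector, up to a distortion, from Gaussian observations that are collected sequentially. The *expected* total precision is that of one observation with noise standard deviation σ. In fixed dimension, for every permutation-invariant distortion and every positive continuous data density with mild tail decay, the optimal error probability has one of three forms as σ → 0: Θ(σ²), exp(−(c+o(1))/σ), or exp(−(c+o(1))/σ²). One integer, determined by the distortion and its threshold, selects the form, and both exponents are found exactly. For the Kendall's tau distance, the three forms correspond to tolerating no inversion, one or two inversions, and at least three. Under a hard budget the decay is always polynomial. For the Kendall's tau distance and i.i.d. data with a bounded density that is bounded below on an interval, the optimal expected cost is also found up to constant factors, uniformly over large dimensions, small error probabilities, and thresholds up to a constant fraction of all pairs.**

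## I. Introduction

Search, recommendation and screening systems rank items from noisy scores. Reducing the noise has a price, paid in repeated measurements, in energy, or in the privacy of the users who perturb their data. It therefore matters how fast the reliability of a ranking improves as more is paid.

Exact ranking recovery is noise-dominated: its error probability is linear in the noise standard deviation σ [2]. Jeong, Cardone and Dytso [1] asked whether a fixed number of tolerated mistakes removes this difficulty, and obtained a sublinear error probability. We determine when tolerance makes the error *exponentially* small. For smooth data distributions this never happens with a fixed amount of observation (Remark 1). We therefore let the collector observe sequentially and impose the budget of [1] on average, as is natural when one budget serves many ranking tasks (see Section II).

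We first give a procedure that does not use the data distribution, together with converse bounds (see Section III). We then prove a trichotomy for fixed dimension and regular densities (see Section IV). It is governed by the least number κ of simultaneous ties that the tolerance cannot absorb. The optimal error probability is of order σ² if κ = 1, exponential in 1/σ if κ = 2, and exponential in 1/σ² if κ ≥ 3. Both exponents are exact, while for κ = 1 we determine only the order. Thus neither tolerance nor sequential observation alone removes the polynomial decay, but together they do. Finally, for i.i.d. data and the Kendall's tau distance, we find the joint dependence of the cost on the dimension, the threshold and the error probability (see Section V).

### A. Related Work

Bayesian sequential tests for the sign of a Gaussian mean go back to Chernoff [3] and Bickel and Yahav [4]. For best-arm identification under a Gaussian prior and average error δ, Jang, Komiyama and Yamazaki [5] bounded the expected cost between orders $1/\delta$ and $\log(1/\delta)/\delta$. See also [6] on this single-answer problem, and the work on abstention cited there; we do not allow abstention. Our case κ = 1 is of the same nature, and we claim no novelty for the order $1/\delta$. From [5] we borrow early stopping, and the use of swaps and Jensen's inequality in a converse.

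Degenne and Koolen [7] treated problems with several correct answers. They found the cost as δ → 0 at a *fixed* parameter, for procedures with error at most δ at *every* parameter. Our $2/D(x)^2$ is their characteristic time. Averaging their theorem does not give ours: the average is infinite for κ ≤ 2, and we constrain only the average error. Heckel *et al.* [8] studied active top-$k$ selection with a Hamming tolerance, with bounds that match up to logarithmic factors and a rescaling of the tolerance.

Guessing and then confirming is a classical device [9], [10], as is elimination [11]. A squared logarithm also arises from integration over scales in Lai's Bayes regret for bandits [12].

## II. Notation and Problem Formulation

### A. Notation and Definitions

Let $n\ge2$, and let $\mathcal R_n$ be the set of rankings, viewed as permutations of $[1:n]$. For $x\in\mathbb R^n$ without ties, $r_x\in\mathcal R_n$ lists the ranks of its entries. The order statistics are $x_{1:n}\le\dots\le x_{n:n}$, and the spacings are $W_j=x_{j+1:n}-x_{j:n}$. For a permutation $g$, the vector $gx$ is obtained by replacing the entry of rank $i$ with $x_{g(i):n}$, for every $i$.

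For a probability vector $p$ we write $\|z\|_{(p)}^2=\sum_ip_iz_i^2$. Logarithms are natural, $\log_+=\max(\log,0)$, and $\mathbb E[Y;A]=\mathbb E[Y\mathbb 1_A]$. Throughout, $L=\log(1/\delta)$.

As in [1], the distortion $\mathsf d:\mathcal R_n^2\to\mathbb R_+$ satisfies:

**A1:** $\mathsf d(r,r')=0$ if and only if $r=r'$;

**A2:** $\mathsf d(Pr,Pr')=\mathsf d(r,r')$ for every permutation matrix $P$.

The threshold satisfies $0\le\ell<\max\mathsf d$. The Hamming distance $\mathsf d_H$ counts the entries with different ranks, and the Kendall's tau distance $\mathsf d_K$ counts the pairs in opposite order.

The data vector $X$ is exchangeable and almost surely has no ties.

**Definition 1.** $X$ is *regular* if it has a positive continuous density $f$ on $\mathbb R^n$ with $f(x)=O(\|x\|_\infty^{-n-1})$ at infinity.

Vectors with i.i.d. Gaussian, Laplace or logistic entries are regular.

### B. Preliminaries and Known Results

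In [1] and [2], the collector sees $Y=X+N$ once, with $N\sim\mathcal N(0,\sigma^2I_n)$. Each entry is observed with precision (inverse variance) $\sigma^{-2}$, so the total precision is $n/\sigma^2$. We use this formulation but none of the theorems of those papers.

We use the Diaconis–Graham inequality [13],
$$\mathsf d_K(r,r')\le\|r-r'\|_1\le2\,\mathsf d_K(r,r').\tag{1}$$

### C. Sequential Approximate Ranking Recovery

At each step, a *procedure* uses its past observations and independent randomness to do one of two things. It either stops and outputs $\hat r\in\mathcal R_n$, or it chooses $t\in[0,\infty)^n$ and observes $X_i+Z_i/\sqrt{t_i}$ for each $i$ with $t_i>0$. The $Z_i$ are fresh independent standard Gaussians. The procedure must stop almost surely.

Let $T_i$ be the total precision spent on entry $i$, and let $T=\sum_iT_i$ be the *cost*. With $P_e=\Pr(\mathsf d(r_X,\hat r)>\ell)$, define
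$$\mathcal E(\delta)=\inf\{\mathbb ET:P_e\le\delta\},\qquad P_e^\star(\sigma)=\inf\{P_e:\mathbb ET\le n/\sigma^2\}.$$
We write $\Pr_x$ and $\mathbb E_x$ when $X=x$, and $\mathrm{err}(x)$ for the $\Pr_x$-probability of stopping with $\mathsf d(r_x,\hat r)>\ell$.

**Definition 2.** A set $J\subseteq[1:n-1]$ splits $[1:n]$ into blocks, by joining $j$ to $j+1$ for each $j\in J$. Let $\mathcal G_J\subseteq\mathcal R_n$ consist of the permutations that preserve every block. We call $J$ an *obstruction* if, for every $w\in\mathcal R_n$, some $g\in\mathcal G_J$ has $\mathsf d(g,w)>\ell$. We let κ be the smallest size of an obstruction, and set
$$\rho(x)=\min_{J\text{ obstruction}}\ \max_{j\in J}W_j .$$

By **A1** the empty set is not an obstruction, and by **A2** the set $[1:n-1]$ is one. Hence $1\le\kappa\le n-1$.

**Example 1.** Let $n\ge4$ and let ℓ be an integer. Given $w$, some $g\in\mathcal G_J$ reverses the order of $w$ on every block. Some $g\in\mathcal G_J$ also differs from $w$ at every entry of every block of size at least two. So for both $\mathsf d_K$ and $\mathsf d_H$ the best $w$ is the identity, and $J$ is an obstruction exactly in the following cases.

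| Nontrivial blocks | Size of $J$ | $\mathsf d_K$ | $\mathsf d_H$ |
|---|---|---|---|
| one pair | 1 | $\ell=0$ | $\ell\le1$ |
| two pairs | 2 | $\ell\le1$ | $\ell\le3$ |
| one triple | 2 | $\ell\le2$ | $\ell\le2$ |

**Definition 3.** Let $\mathcal A_w$ be the closure of the set of $x$ without ties such that $\mathsf d(r_x,w)>\ell$. The *margin* of $x$ is
$$D(x)=\max_{w\in\mathcal R_n}\ \max_{p}\ \inf_{x'\in\mathcal A_w}\|x-x'\|_{(p)},$$
where $p$ ranges over probability vectors.

The maximum is attained by upper semicontinuity, and we fix a measurable choice of maximizer. The margin depends only on the spacings. It is positively homogeneous and 1-Lipschitz for $\|\cdot\|_\infty$, and $D(x)\le\|x\|_\infty$. The next lemma is proved in Appendix A.

**Lemma 1.** *(i) We have $\rho/(2\sqrt n)\le D\le n\rho$.*

*(ii) Let $J$ be an obstruction of size κ. If $W_J=v$ is fixed and the other spacings tend to infinity, then $D$ tends to a limit $D_J(v)$.*

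*(iii) If $X$ is regular and $0<R\le\infty$, then*
$$\Pr(D(X)\le u,\ \|X\|_\infty\le R)\sim a_Ru^\kappa\quad\text{as }u\to0,$$
*with $0<a_R<\infty$. As $R\to\infty$, $a_R$ tends to*
$$a:=a_\infty=\sum_{J\text{ obstruction},\ |J|=\kappa}f_{W_J}(0^+)\,\mathrm{vol}\{v\in[0,\infty)^J:D_J(v)\le1\},\tag{2}$$
*where $f_{W_J}$ is the joint density of the spacings indexed by $J$.*

## III. Optimal Procedure for Approximate Recovery

Fix $\eta\in(0,1/10)$, $K\ge1$ and $\lambda\in(0,1)$. Put $u_j=2^{-j}$ and $\Lambda_j=K+\log(u_j^2/\lambda)$. Round $j=0,1,\dots$ runs as follows.

1. If $u_j^2<\lambda$, stop and output any ranking.
2. *Guess.* Observe every entry with precision $K/u_j^2$, obtaining $\hat x$. If $\hat D:=D(\hat x)<u_j$, go to the next round. Otherwise let $(w,p)$ attain $D(\hat x)$.
3. *Confirm.* Observe with precision vector $\tau p$, where $\tau=2\Lambda_j/((1-\eta)^3\hat D^2)$, obtaining $y$. If $\|y-\hat x\|_{(p)}\le\eta\hat D$, output $w$. Otherwise go to the next round.

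The confidence level $\Lambda_j$ decreases with $j$. Hard instances are rare, so they may be given a larger conditional error.

**Lemma 2.** *For each $\epsilon>0$ there are η, $K$ and $C$, depending only on $n$ and ε, with the following property. For every λ, the procedure has $T\le C/\lambda$. For every $x$ without ties, with $D=D(x)$ and $\bar D=\min(1,D)$,*
$$\mathrm{err}(x)\le\frac{C\lambda}{\bar D^2},\qquad \mathbb E_xT\le\Big(\frac2{D^2}+\frac\epsilon{\bar D^2}\Big)\log_+\frac{\bar D^2}\lambda+\frac C{\bar D^2}.$$

*Proof:* In round $j$, the guess costs $nK4^j$ and the confirmation costs at most $3\Lambda_j4^j$. Summing over $4^j\le1/\lambda$ gives $T\le C/\lambda$.

Suppose that a wrong $w$ is confirmed in round $j$. Then $x\in\mathcal A_w$, so $\|x-\hat x\|_{(p)}\ge\hat D$ and $\|y-x\|_{(p)}\ge(1-\eta)\hat D$. Given the past, Chernoff's bound shows that this has probability at most
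$$\Pr\big(\chi_n^2\ge2\Lambda_j/(1-\eta)\big)\le\eta^{-n/2}e^{-\Lambda_j}\le\eta^{-n/2}\lambda4^j.\tag{3}$$
The last bound also covers a stop at step 1, where $\lambda4^j>1$.

Generate the two standard Gaussian vectors of each round in advance. Call the round *typical* if both have Euclidean norm at most $\eta\sqrt K/2$. Rounds are atypical independently, with a probability ζ that tends to zero as $K\to\infty$. Take $K$ large enough that $\zeta\le1/8$.

In a typical round, $\|\hat x-x\|_\infty\le\eta u_j/2$, and hence $|\hat D-D|\le\eta u_j/2$. Such a round therefore reaches step 3 whenever $u_j\le D/2$, unless it stopped at step 1. If a typical round reaches step 3, then $\tau\ge K/\hat D^2$ gives $\|y-x\|_{(p)}\le\eta\hat D/2$, so the procedure stops. In that case we also have $\hat D\ge D/(1+\eta)$ and $u_j\le2\bar D$. Thus at most one confirmation occurs in a typical round, and it costs at most
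$$\frac{2(1+\eta)^2}{(1-\eta)^3D^2}\Big(K+2+\log_+\frac{\bar D^2}\lambda\Big).\tag{4}$$

Let $j_0$ be the first index with $u_{j_0}\le\bar D/2$. Round $j$ is reached with probability $q_j\le8^{-(j-j_0)_+}$. Since $4^{j_0}\le16/\bar D^2$,
$$\sum_j4^jq_j\big(1+(j_0-j)_+\big)\le48/\bar D^2.\tag{5}$$
Together with (3), this proves the error bound. It also bounds the expected cost of all guesses by $48nK/\bar D^2$.

Finally, $\Lambda_j\le K+\log_+(\bar D^2/\lambda)+2(j_0-j)_+$. By (5), the confirmations in atypical rounds have expected cost at most
$$144\,\zeta\,\bar D^{-2}\big(K+2+\log_+(\bar D^2/\lambda)\big).$$
Add this to (4), and choose first η small and then $K$ large. ■

We next prove converse bounds that hold for every procedure.

**Lemma 3.** *Let $x^1,\dots,x^m$ have no ties, and let $v>0$. Suppose that for every ranking $w$ and probability vector $p$, some $k$ satisfies $\mathsf d(r_{x^k},w)>\ell$ and $\|x^k-x\|_{(p)}^2\le v$. Then, for every $\alpha>0$ and every procedure that stops $\Pr_x$-almost surely,*
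$$\mathbb E_xT\ge\frac2{(1+\alpha)v}\Big(\log\frac1{\sum_k\mathrm{err}(x^k)}-(1+\alpha^{-1})(1+\log m)\Big).$$

*Proof:* Put $q=1+1/\alpha$ and $V_k=\sum_iT_i(x_i^k-x_i)^2$. Let $G_k$ be the event that the procedure stops, its output is wrong for $x^k$, and $V_k\le v\tau$. Applying the hypothesis with $p_i=T_i/T$ (any $p$ if $T=0$) shows that the $G_k$ cover $\{T\le\tau\}$ almost surely.

At the stopping time, the likelihood ratio of $x^k$ to $x$ is $\Gamma=\exp(M-V_k/2)$. Here $M$ is the sum of $(x^k_i-x_i)\sqrt{t_i}Z_i$ over all observations. The process $\exp(-\alpha M-\alpha^2V_k/2)$ is a nonnegative martingale, so $\mathbb E_x[\Gamma^{-\alpha};G_k]\le e^{\alpha(1+\alpha)v\tau/2}$. Hölder's inequality gives
$$\Pr\nolimits_x(G_k)\le\mathbb E_x[\Gamma;G_k]^{1/q}\,\mathbb E_x[\Gamma^{-\alpha};G_k]^{1/(1+\alpha)}\le\mathrm{err}(x^k)^{1/q}e^{\alpha v\tau/2}.$$
Hence $\Pr_x(T\le\tau)\le e^{\alpha v(\tau-\tau_0)/2}$, where
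$$\tau_0=\frac2{\alpha v}\Big(\frac1q\log\frac1{\sum_k\mathrm{err}(x^k)}-\log m\Big).$$
Integrating over $\tau\le\tau_0$ gives $\mathbb E_xT\ge\tau_0-2/(\alpha v)$, which is the claim. ■

**Lemma 4.** *Consider a procedure with $P_e\le\delta$, a number $u>0$, and a set $S$ with $\pi=\Pr(X\in S)>0$.*

*(i) Let $X$ be regular, $\epsilon\in(0,1)$ and $u\le R<\infty$. If $S\subseteq\{\|x\|_\infty\le R,\ D(x)\le u\}$, then*
$$\mathbb E[T;X\in S]\ge(1-\epsilon)\frac{2\pi}{u^2}\Big(\log\frac\pi\delta-C\Big),$$
*where $C$ depends only on $n$, ε, $R$ and $f$.*

*(ii) Let $S$ be permutation invariant, and let $g_1,\dots,g_m$ be permutations determined by the order statistics. Suppose that, for $x\in S$, we have $\|g_kx-x\|_\infty\le u$ for all $k$, and every $w$ has $\mathsf d(r_{g_kx},w)>\ell$ for some $k$. Then*
$$\mathbb E[T;X\in S]\ge\frac\pi{u^2}\Big(\log\frac\pi\delta-2-3\log m\Big).$$

*Proof:* (i) Only the average error is controlled, so we need one finite set of shifts that serves every $x$ and every scale $u$. Fix $\eta\in(0,1)$, and let $\mathcal Z$ be the set of points of $\frac{\eta}{2n}\mathbb Z^n$ with $\|z\|_\infty\le\sqrt{n/\eta}+2$.

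Given $x\in S$, $w$ and $p$, put $p'_i=(1-\eta)p_i+\eta/n$. Since $D(x)\le u$, there is $z'$ with $x+uz'\in\mathcal A_w$ and $\|z'\|_{(p')}\le1$. Thus $\|z'\|_\infty\le\sqrt{n/\eta}$ and $\|z'\|_{(p)}\le(1-\eta)^{-1/2}$.

The entries of $x+uz'$ are weakly ordered according to some $r$ with $\mathsf d(r,w)>\ell$. Round $z'+\eta r/n$ to a nearest grid point $z$. Then $z\in\mathcal Z$, the vector $x+uz$ has ranking $r$, and $\|z\|_{(p)}\le(1-\eta)^{-1/2}+2\eta$.

For almost every $x\in S$, Lemma 3 therefore applies to the points $x+uz$, $z\in\mathcal Z$, with $v=u^2((1-\eta)^{-1/2}+2\eta)^2$. All these points lie in a fixed compact set, on which $f$ is bounded above and away from zero. Consequently
$$\mathbb E\Big[\sum_{z\in\mathcal Z}\mathrm{err}(X+uz)\,\Big|\,X\in S\Big]\le C'\delta/\pi .$$
Apply Jensen's inequality to the bound of Lemma 3, and take α and η small.

(ii) Apply Lemma 3 with $x^k=g_kx$, $v=u^2$ and $\alpha=1$. By exchangeability, $g_kX$ has the law of $X$. Hence $\mathbb E[\sum_k\mathrm{err}(g_kX)\mid X\in S]\le m\delta/\pi$, and Jensen's inequality gives the claim. ■

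## IV. $P_e^\star$ versus σ

We now combine the two sides.

**Theorem 1.** *Fix $n$, a regular $X$, a distortion satisfying **A1** and **A2**, and $0\le\ell<\max\mathsf d$. Let $a$ be given by (2), and let $H=\mathbb E[2/D(X)^2]$, which is finite if and only if $\kappa\ge3$. As $\delta\to0$ and $\sigma\to0$,*
$$\mathcal E(\delta)=\begin{cases}\Theta(1/\delta),&\kappa=1,\\ (a+o(1))\log^2(1/\delta),&\kappa=2,\\ (H+o(1))\log(1/\delta),&\kappa\ge3,\end{cases}$$
*and*
$$P_e^\star(\sigma)=\begin{cases}\Theta(\sigma^2),&\kappa=1,\\ \exp\big(-(\sqrt{n/a}+o(1))/\sigma\big),&\kappa=2,\\ \exp\big(-(n/H+o(1))/\sigma^2\big),&\kappa\ge3.\end{cases}$$

*Proof:* The criterion for $H<\infty$ follows from Lemma 1(iii). If $\mathcal E(\delta)<n/\sigma^2$ then $P_e^\star(\sigma)\le\delta$, and if $\mathcal E(\delta)>n/\sigma^2$ then $P_e^\star(\sigma)\ge\delta$. So it suffices to treat $\mathcal E$.

*Upper bounds.* Suppose first that $H<\infty$. Averaging Lemma 2 gives $P_e=O(\lambda)$ and
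$$\mathbb ET\le\big(H+\epsilon\,\mathbb E\bar D^{-2}\big)\log(1/\lambda)+O(1).\tag{6}$$
Take λ proportional to δ, and then let $\epsilon\to0$.

For $\kappa\le2$, let $G(s)=\Pr(\bar D^2\le s)$, so that $G(s)\sim as^{\kappa/2}$ as $s\to0$. Using $T\le C/\lambda$ on $\{\bar D^2\le\lambda\}$, Lemma 2 gives
$$P_e\le\mathbb E\min(1,C\lambda/\bar D^2),\qquad \mathbb ET\le\frac{CG(\lambda)}\lambda+\int_{(\lambda,1]}\frac{(2+\epsilon)\log(s/\lambda)+C}{s}\,dG(s).$$
Now integrate by parts. If $\kappa=1$, the two bounds are $O(\lambda^{1/2})$ and $O(\lambda^{-1/2})$, and we take λ proportional to $\delta^2$. If $\kappa=2$, they are $O(\lambda\log(1/\lambda))$ and $(1+\epsilon/2+o(1))\,a\log^2(1/\lambda)$, and we take $\lambda=\delta/L^2$.

*Lower bounds.* Fix $R<\infty$ and $\gamma\in(0,1)$, and put $u_j=R\gamma^j$. The sets
$$S_j=\{\|x\|_\infty\le R,\ u_{j+1}<D(x)\le u_j\},\qquad j\ge0,$$
are disjoint. By Lemma 1, their probabilities satisfy $\pi_j\sim a_R(1-\gamma^\kappa)u_j^\kappa$. Lemma 4(i) gives
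$$\mathcal E(\delta)\ge(1-\epsilon)\sum_j\frac{2\pi_j}{u_j^2}\Big(\log\frac{\pi_j}\delta-C\Big)_+.\tag{7}$$

If $\kappa=1$, keep the last $j$ with $\pi_j\ge e^{C+1}\delta$. Its term is of order $1/\delta$.

If $\kappa=2$, keep all $j$ with $u_j^2\ge\delta$. Over these indices, $\sum_j\log(u_j^2/\delta)\sim L^2/(4\log(1/\gamma))$. Therefore
$$\liminf_{\delta\to0}\frac{\mathcal E(\delta)}{L^2}\ge(1-\epsilon)\,a_R\,\frac{1-\gamma^2}{2\log(1/\gamma)}.$$

If $\kappa\ge3$, Fatou's lemma applied to (7) gives
$$\liminf_{\delta\to0}\frac{\mathcal E(\delta)}L\ge(1-\epsilon)\,\gamma^2\,\mathbb E\big[2/D^2;\ \|X\|_\infty\le R\big].$$
In the last two cases, let $\epsilon\to0$, $\gamma\to1$ and $R\to\infty$. ■

**Remark 1.** The budget must hold on average for these gains to appear. Suppose that $X$ is regular and $T\le n/\sigma^2$ almost surely, as in [1]. Apply Lemma 4(i) with $\epsilon=1/2$, $R=1$, $u=\sigma$ and $S=\{\|x\|_\infty\le1,\ D\le\sigma\}$. It gives $\log(\pi/P_e)\le n+C$. Hence $P_e\ge c\sigma^\kappa$ for small σ, whatever the sampling rule and the decoder.

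**Remark 2.** Unequal treatment of the entries affects only the constants. Any step can be simulated by observing all entries with precision $\max_it_i$ and adding artificial noise, at no more than $n$ times the cost.

The fully exponential regime has a characterization that needs no density.

**Theorem 2.** *Fix $n$, $\mathsf d$ and ℓ as in Theorem 1. For every exchangeable $X$ without ties, $\mathcal E(\delta)=O(\log(1/\delta))$ as $\delta\to0$ if and only if $\mathbb E[\rho(X)^{-2}]<\infty$.*

*Proof:* Sufficiency follows from Lemma 1(i) and (6), which did not use regularity. For necessity, apply Lemma 4(ii) to each set $\{2^{-j-1}<\rho\le2^{-j}\}$, $j\ge0$, with $u=n2^{-j}$ and $m=n!$. Let the $g_k$ list $\mathcal G_J$, with repetitions, for an obstruction $J$ attaining ρ. The hypothesis of that lemma holds by **A2**. Summing and using Fatou's lemma gives
$$\liminf_{\delta\to0}\mathcal E(\delta)/L\ge\mathbb E[\rho^{-2};\rho\le1]/(4n^2).\qquad■$$

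We now specialize Theorem 1 to the two distances of [1]. Let $n\ge4$, let ℓ be an integer, and let $X$ be regular with i.i.d. entries of density $f_1$. Put
$$a_{\rm pp}=2n(n-1)(n-2)(n-3)\Big(\int f_1^2\Big)^2,\qquad a_{\rm t}=2n(n-1)(n-2)\int f_1^3 .$$

**Corollary 1.** *Under these assumptions, $P_e^\star(\sigma)$ behaves as follows.*

| $\mathsf d_K$ | $\mathsf d_H$ | Behavior as $\sigma\to0$ |
|---|---|---|
| $\ell=0$ | $\ell\le1$ | $P_e^\star=\Theta(\sigma^2)$ |
| $\ell=1$ | $\ell=2$ | $-\sigma\log P_e^\star\to\sqrt{n/(a_{\rm pp}+a_{\rm t})}$ |
| $\ell=2$ | | $-\sigma\log P_e^\star\to\sqrt{n/a_{\rm t}}$ |
| | $\ell=3$ | $-\sigma\log P_e^\star\to\sqrt{n/a_{\rm pp}}$ |
| $\ell\ge3$ | $\ell\ge4$ | $-\sigma^2\log P_e^\star\to n/H$ |

*Proof:* Example 1 gives κ. It remains to evaluate (2) when $\kappa=2$.

Let $J$ be an obstruction of size two, and let $b$ be the largest range of one of its blocks. Moving the entries of each block to its midrange shows that $D_J\le b/2$. In each listed case, every $g\in\mathcal G_J$ farther than ℓ from the identity inverts the two extreme entries of every nontrivial block. Take $w=r_x$, and let $p$ put weight $1/2$ on each extreme entry of the widest block. Mixing $p$ with an arbitrarily small uniform part rules out changes in the order of distant blocks. This shows that $D_J\ge b/2$.

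Thus $D_J=\max(v_1,v_2)/2$ for two pairs, and $D_J=(v_1+v_2)/2$ for a triple. The volumes in (2) are 4 and 2. By the joint density of order statistics and the multinomial theorem, the values $f_{W_J}(0^+)$ sum to $\frac12n(n-1)(n-2)(n-3)(\int f_1^2)^2$ over sets of the first type. They sum to $n(n-1)(n-2)\int f_1^3$ over sets of the second type. ■

## V. $\mathcal E(\delta)$ versus $n$ and ℓ

Theorem 1 keeps the dimension fixed. For the Kendall's tau distance, the trichotomy also holds uniformly in $n$ and ℓ.

**Theorem 3.** *Let $\mathsf d=\mathsf d_K$. Let the entries of $X$ be i.i.d. with a bounded density $f_1$ that is bounded away from zero on some interval. There are $c,C,n_0>0$, depending only on $f_1$, such that $c\Psi\le\mathcal E(\delta)\le C\Psi$ for all $n\ge n_0$, all $0<\delta\le c$ and all integers $0\le\ell\le cn^2$, where*
$$\Psi=\begin{cases}n^4/\delta,&\ell=0,\\ n^4\log^2(1/\delta),&\ell=1,\\ n^4\log(1/\delta)+n^3\log^2(1/\delta),&\ell=2,\\[2pt] \dfrac{n^4}{\ell^2}\big(\min(\ell,n)+\log(1/\delta)\big),&\ell\ge3.\end{cases}$$

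The upper bound is proved in Appendix B and the lower bound in Appendix C.

**Remark 3.** The procedure of Section III evaluates $D$, and we make no claim about the complexity of doing so. The procedure of Appendix B uses $O(\log(n/\delta))$ steps, with $O(n^2)$ arithmetic operations in each.

## Appendix A: Proof of Lemma 1

By **A2** we may assume that $x$ is sorted.

(i) Let $J$ be an obstruction, and replace the entries of each block by their midrange. This moves every entry by at most $n\max_{j\in J}W_j$. For each $g\in\mathcal G_J$, the new point is a limit of vectors with ranking $g$. It therefore lies in every $\mathcal A_w$, and $D\le n\rho$.

Conversely, $J=\{j:W_j<\rho\}$ is not an obstruction. Choose $w$ with $\mathsf d(g,w)\le\ell$ for all $g\in\mathcal G_J$. Every $x'$ without ties and with $\|x'-x\|_\infty<\rho/2$ has its ranking in $\mathcal G_J$. Taking $p$ uniform gives $D\ge\rho/(2\sqrt n)$.

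(ii) Define $D^\eta$ like $D$, with the restriction $p_i\ge\eta/n$ for all $i$. Mixing $p$ with the uniform vector shows that $\sqrt{1-\eta}\,D\le D^\eta\le D$. By the construction in (i), only displacements $z=x'-x$ with $\|z\|_\infty\le n\|v\|_\infty\sqrt{n/\eta}$ matter for $D^\eta$.

Once the other spacings exceed twice this bound, such displacements keep the blocks strictly ordered. Whether $x+z\in\mathcal A_w$ then does not depend on those spacings. So $D^\eta$ is eventually constant for each η, and $D$ converges. If there are no other spacings, then $D_J=D$.

The limit $D_J$ is homogeneous. Every other obstruction contains an index outside $J$, so (i) gives
$$\|v\|_\infty/(2\sqrt n)\le D_J(v)\le n\|v\|_\infty .$$
Hence $\{D_J\le1\}$ has positive finite volume, and $\{D_J=1\}$ is a null set by homogeneity.

(iii) The vector $(X_{1:n},W)$ has the continuous density $n!f$, which is at most $C(1+\|(x_{1:n},W)\|_\infty)^{-n-1}$. So any $m$ given spacings are all $O(u)$ with probability $O(u^m)$.

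By (i), the event $\{D\le u\}$ is covered by the events $\{\max_{j\in J}W_j\le2\sqrt n\,u\}$, where $J$ ranges over obstructions. Obstructions of size greater than κ contribute $O(u^{\kappa+1})$, and so do intersections of two of these events.

For $|J|=\kappa$, substitute $W_J=uv$. By homogeneity and (ii), $D/u\to D_J(v)$ whenever the other spacings are positive. Dominated convergence gives the stated limit, where $a_R$ is (2) with the integral defining $f_{W_J}(0^+)$ restricted to $\|x\|_\infty\le R$. Positivity of $f$ gives $a_R>0$, and monotone convergence gives $a_R\to a$. ■

## Appendix B: Proof of the Upper Bound in Theorem 3

In both remaining appendices, constants depend only on $f_1$.

**The procedure.** If $\ell<32$, put $k=\ell+1$ and $m=0$. Otherwise put $k=m=\lfloor\ell/8\rfloor$. Let $u_j=2^{-j}$, $\mu_j=n^2u_j$ and $\mu_*=c_0\delta$, where $c_0$ is a small constant.

The procedure keeps a graph $U_j$ of undecided pairs, starting from the complete graph $U_0$. Let $Q_j$ be its number of edges, $N_j$ its number of non-isolated vertices, and $\deg_j$ its degree function.

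At level $j$, stop if $Q_j<k$ or $\mu_j<\mu_*$. Otherwise observe each non-isolated entry $i$ with precision
$$8\big(\theta\deg_j(i)+b_j\big)/u_j^2,$$
where $\theta\ge0$ and $b_j\ge1$ are specified below. Each pair of $U_j$ whose new observations differ by more than $u_j$ is decided according to their order. The remaining pairs form $U_{j+1}$. Graphs after the stopping level are taken to be empty.

Suppose that at most $m$ decisions are wrong and fewer than $k$ pairs remain undecided. The following outputs are then within distance ℓ of $r_X$.

- If $\ell<32$, output a ranking consistent with all decisions (any ranking if none exists). Its distance from $r_X$ is at most $k-1=\ell$.
- If $\ell\ge32$, let $s_i$ be one plus the number of entries decided to lie below entry $i$, and sort $s$. Sorting gives a ranking nearest to $s$ in $\|\cdot\|_1$, and $\|s-r_X\|_1\le2m+k$. By (1), the distance is at most $4m+2k\le\ell$.

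**Number of undecided pairs.** Every edge $\{i,i'\}$ of $U_{j+1}$ satisfies
$$|X_i-X_{i'}|\le u_j(1+|Z_i|+|Z_{i'}|),$$
where the standard Gaussian vector $Z$ of level $j$ is independent of $X$.

Consider a fixed set of at most four edges whose spanning forest has $s$ edges. Conditioning on $Z$ and integrating out leaves one at a time shows that it lies in $U_j$ with probability at most $Cu_j^s$. This is trivially true for $j=0$ as well. Such a set has at most $2s$ vertices. A set of at most three edges is a forest or a triangle, and a set of four edges has $s\ge3$. Therefore
$$\mathbb EQ_j\le C\mu_j,\quad\mathbb E\tbinom{Q_j}2\le C\mu_j^2,\quad\mathbb E\tbinom{Q_j}3\le C\Big(\mu_j^3+\frac{\mu_j^2}n\Big),\quad\mathbb E\tbinom{Q_j}4\le C(\mu_j^3+\mu_j^4).\tag{8}$$
In particular, the procedure stops with $Q_j\ge k$ with probability at most $C\mu_*\le\delta/2$.

Call an observed entry *bad* at level $j$ if its observation error exceeds $u_j/2$ in absolute value. Every wrong decision involves a bad entry. Given $X$ and the past, entries are bad independently, each with probability at most $2e^{-\theta\deg_j(i)-b_j}$.

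**The case $\ell=0$.** Take $\theta=0$ and $b_j=1+2\log(\mu_j/\mu_*)$. By (8), the expected number of wrong decisions is at most
$$C\sum_{\mu_j\ge\mu_*}\mu_*^2/\mu_j\le2C\mu_*\le\delta/2 .$$
The expected cost is at most $Cn^4\sum_{\mu_j\ge\mu_*}b_j/\mu_j\le C'n^4/\delta$.

**The case $\ell\ge1$.** Put $h=\min(k,n)$, $\nu_j=\mu_j/k$ and $\omega_j=\min(\nu_j,1/\nu_j)$, so that $\sum_j\omega_j\le4$. Take
$$b_j=\log\Big(e+\frac{N_j}{h\omega_j}\Big),\qquad\theta=\frac{8h+\log(2/\delta)}{m+1}.$$
Let $B_j$ be the sum of the degrees of the bad entries at level $j$. It bounds the number of wrong decisions at that level. Given $X$ and the past, the expectation of $e^{\theta B_j}$ is at most $\exp(2N_je^{-b_j})\le e^{2h\omega_j}$. Hence
$$\Pr\Big(\sum_jB_j\ge m+1\Big)\le e^{8h-\theta(m+1)}=\delta/2,$$
and $P_e\le\delta$.

A level at which observations are taken has $V_j:=Q_j/k\ge1$, and it costs $8u_j^{-2}(2\theta Q_j+N_jb_j)$. We have
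$$\theta k\le C(h+L),\qquad N_j\le2hV_j,\qquad b_j\le C\sqrt{V_j}\,\log(e/\omega_j).$$
With $M_j=\mathbb E[V_j^{3/2};V_j\ge1]$, it follows that
$$\mathbb ET\le\frac{Cn^4}{k^2}\sum_{\mu_j\ge\mu_*}\Big(L+h\log\frac e{\omega_j}\Big)\frac{M_j}{\nu_j^2}.\tag{9}$$

Let $r=\min(k,4)\ge2$. Then $\mathbb E[V_j^r;V_j\ge1]\le Ck^{-r}\,\mathbb E\binom{Q_j}r$. If $\nu_j\ge1$, then (8) and Jensen's inequality give $M_j\le C\nu_j^{3/2}$. These levels contribute $O(L+h)$ to the sum in (9). If $\nu_j<1$, then (8) gives
$$\frac{M_j}{\nu_j^2}\le\begin{cases}C,&k=2,\\ C(\nu_j+1/n),&k=3,\\ C\nu_j,&k\ge4.\end{cases}$$
For $k\ge4$, these levels also contribute $O(L+h)$. For $k\in\{2,3\}$ there are $O(L)$ such levels, each with $\log(e/\omega_j)=O(L)$. They contribute $O(L^2)$ if $k=2$, and $O(L+L^2/n)$ if $k=3$. Since $k$ is of the order of ℓ, and $k\ge4$ whenever $\ell\ge3$, we obtain $\mathbb ET\le C\Psi$. ■

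## Appendix C: Proof of the Lower Bound in Theorem 3

**The case $\ell\ge3$.** We first find deterministic $h$, $s$ and $u$ with
$$hs\ge32\ell,\qquad h\ge c\min(\ell,n),\qquad u\le C\ell/n^2,$$
such that the following set $S$ has probability at least $1/4$. A vector lies in $S$ if it has $h$ disjoint pairs of entries, each differing by at least $s$ in rank and by at most $u$ in value.

Write $f_1$ as a mixture with weight $p_0>0$ on the uniform law of an interval $I$. For large $n$, with probability at least $1/2$, at least $n'=2\lfloor p_0n/4\rfloor$ entries come from this component. Keep the first $n'$ of them and sort them.

- Suppose $\ell\le n'/256$. Take $s=1$ and $h=32\ell$, and form $n'/2$ disjoint consecutive pairs. The spacings have the joint law of $|I|E_i/\sum_{i'\le n'+1}E_{i'}$, with independent standard exponentials $E_i$. The number of pairs with $E_i\le8h/n'$ is binomial with mean at least $2h\ge192$. By Chebyshev's inequality, with probability at least $1/2$ this number is at least $h$ and $\sum_iE_i\ge n'/2$. So $u=16|I|h/n'^2$ works.
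- Suppose $\ell>n'/256$. Take $s=\lceil256\ell/n'\rceil$, so that $2s\le n'$ when $\ell\le cn^2$. Cut the sorted entries into blocks of $2s$, and in each full block match the $i$-th entry with the $(i+s)$-th. This gives at least $n'/4$ pairs, whose gaps sum to at most $s|I|$. At least $h=\lceil n'/8\rceil$ of them have gap at most $u=8s|I|/n'$.

On $S$, choose the pairs of ranks as a function of the order statistics. By (1), swapping all $h$ pairs changes the ranking by at least $hs>2\ell$. By the triangle inequality, no output is acceptable for both vectors. Lemma 4(ii) with $m=2$ gives $\mathcal E(\delta)\ge cL/u^2\ge c'n^4L/\ell^2$.

For the other term we use Assouad's method, and we may assume $\mathbb ET<\infty$. Condition on $X\in S$ and on the orbit of $X$ under the $h$ swaps. By exchangeability, the orientations of the pairs are independent fair bits. Estimate each bit by fixing one entry of the pair and rounding its output rank to the nearer of its two possible ranks.

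Each wrong bit contributes at least $s/2$ to $\|\hat r-r_X\|_1$. By (1), an acceptable output has at most $4\ell/s\le h/8$ wrong bits. Given $X\in S$, the average bit error probability is therefore at most $1/8+4\delta\le1/4$.

Swapping entries $i$ and $i'$ changes the law of the observations by a Kullback–Leibler divergence of at most $u^2\mathbb E_x[T_i+T_{i'}]/2$, by Wald's identity. Pinsker's and Jensen's inequalities then bound the same average from below by
$$\frac12\Big(1-\sqrt{u^2\,\mathbb E[T\mid X\in S]/(4h)}\Big).$$
Hence $\mathbb E[T\mid X\in S]\ge h/u^2$, and $\mathcal E(\delta)\ge cn^4\min(\ell,n)/\ell^2$.

**The case $\ell\le2$.** For $\ell=0,1,2$, let $F$ be an edge, two disjoint edges, and a triangle, respectively. Correspondingly, let $\phi(u)$ be $n^2u$, $n^4u^2$ and $n^3u^2$. Let $Y_u$ count the copies of $F$ in the graph that joins entries within distance $u$ of each other.

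Suppose that $\phi(u)\le1$ and $n$ is large. The assumptions on $f_1$ give $c\phi\le\mathbb EY_u\le C\phi$. We also have $\mathbb EY_u^2\le C\phi$:

- For $\ell\le1$, a union of two copies has a spanning forest with $s\ge\ell+1$ edges. Such unions contribute at most $C(n^2u)^s\le C\phi$.
- For $\ell=2$, unions of two triangles contribute at most $C(n^3u^2+n^4u^3+n^5u^4+n^6u^4)\le C'\phi$.

By the first and second moment methods, $\Pr(Y_u>0)$ is of order $\phi(u)$.

Define $u_j$ by $\phi(u_j)=B^{-j}$, with $B$ a large constant. The sets $S_j=\{Y_{u_j}>0,\ Y_{u_{j+1}}=0\}$ are disjoint and have probabilities $\pi_j\ge c_1B^{-j}$. On $S_j$, select a copy of $F$ from the order statistics, and consider the at most six permutations within its components. For any $w$, one of them orders all $\ell+1$ edges opposite to $w$. Lemma 4(ii) gives
$$\mathcal E(\delta)\ge\sum_j\frac{\pi_j}{u_j^2}\Big(\log\frac{\pi_j}\delta-8\Big)_+ .$$

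For $\ell=0$, the last $j$ with $c_1B^{-j}\ge e^9\delta$ contributes at least $cn^4/\delta$. For $\ell=1$ we have $\pi_j/u_j^2\ge cn^4$, and for $\ell=2$ we have $\pi_j/u_j^2\ge cn^3$. In both cases, at least $cL$ indices satisfy $B^{-j}\ge\sqrt\delta$, and for small δ each of them has $\log(\pi_j/\delta)-8\ge L/4$. This gives $cn^4L^2$ and $cn^3L^2$, respectively.

The remaining term $cn^4L$ for $\ell=2$ follows from the case $\ell=3$, because $\mathcal E$ is nonincreasing in ℓ. ■
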